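# A sharp lower bound for MCMC fitting of the geometric skew normal distribution to one-sided data under a noninformative prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bayesian clustering, the geometric skew normal distribution is fitted by alternately updating its parameters and a vector of latent counts, under a weakly informative conjugate prior. This paper determines what happens in the noninformative limit, with a uniform prior on the geometric parameter and the prior $|\Sigma|^{-(d+1)/2}$ on the normal parameters. Consider almost any sample of $m>d$ points in $\mathbb R^d$ lying on one side of a hyperplane through the origin. The posterior is proper if and only if $m>d(d+1)/2$. When it is proper, every sampler that updates counts and parameters separately, started from fixed counts, has total variation error at least $t^{-\alpha-o(1)}$ after $t$ iterations, where
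$$\alpha=\frac{2m-d(d+1)}{d(m-1)}\le\frac2d .$$
The two-block Gibbs sampler attains this exponent. The cause is Diophantine approximation of the data by the counts. The same mechanism makes the likelihood unbounded, determines the least admissible cluster size in a mixture with this prior, and limits the conductance under diffuse proper priors.

**Keywords:** Markov chain Monte Carlo; Data augmentation; Polynomial ergodicity; Posterior propriety; Diophantine approximation; Model-based clustering.

## 1 Introduction

The geometric skew normal (GSN) distribution is the law of a sum of a geometric number of independent normal vectors. Kundu (2014, 2017) introduced it as a tractable model for skewed and multimodal data, and fitted it by the EM algorithm. Redivo, Nguyen and Gupta (2020) developed a Bayesian clustering method from it. They proved that finite GSN mixtures are identifiable, adopted conjugate priors intended to carry little information, and built a hybrid Gibbs–Metropolis–Hastings sampler on the latent counts. Srinivasan (2023) used samplers of the same form. Redivo et al. found their results insensitive to moderate changes in the hyperparameters, but cautioned that convergence might deteriorate with the dimension. This leaves open how far the prior can be weakened, and how much a better update of the counts could achieve.

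For normal scale mixtures with a fixed mixing law, much is known. Under the usual noninformative prior, $d+1$ observations almost surely give a proper posterior, as in the normal model (Fernández and Steel, 1999). Sufficient conditions for geometric ergodicity of data augmentation were given by Roy and Hobert (2010), Hobert et al. (2018) and Hamura (2024). Awadelkarim et al. (2026) treat latent models with generalized inverse Gaussian mixing. Exact polynomial rates are known for some Metropolis algorithms with heavy-tailed targets (Jarner and Roberts, 2007). We know of no earlier propriety criterion or convergence rate for the GSN.

The GSN behaves differently because its latent variables are integers. If the data lie on one side of a hyperplane through the origin, some linear combination of the variables takes values very close to positive integers on the whole sample. The model interprets this coincidence as a sequence of sharp modes. Spurious fits of this kind are familiar from the search for a "quantum" in measurements (Kendall, 1974). Here we compute both their posterior mass and the time for which they hold a sampler.

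Under the noninformative prior, and for almost every such sample, this gives a propriety threshold that is quadratic in the dimension. It also gives a polynomial lower bound on the error of every sampler of the form used by Redivo et al. A matching upper bound for the Gibbs sampler shows that the exponent is exact.

The proofs draw on established methods. The arithmetic uses classical metric and transference arguments (Cassels, 1957). The lower bound quantifies the principle that long holding times prevent geometric convergence (Roberts and Tweedie, 1996). The upper bound uses a path argument, in the spirit of Diaconis and Stroock (1991), to establish a weak Poincaré inequality (Röckner and Wang, 2001; Andrieu et al., 2022).

Section 2 describes the model and its likelihood. Section 3 treats existence of the posterior, for one component and for mixtures. Section 4 gives the convergence results, and Section 5 discusses their scope. All proofs are in the Appendix.

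## 2 The geometric skew normal distribution

Let $\theta=(\mu,\Sigma,p)$, with $\mu\in\mathbb R^d$, $\Sigma$ positive definite and $0<p<1$. Write $|\Sigma|$ for the determinant, $\|y\|_\Sigma^2=y^T\Sigma^{-1}y$ and $\lambda=\|\mu\|_\Sigma$. The GSN density is
$$f(x\mid\theta)=\sum_{j=1}^\infty\frac{p(1-p)^{j-1}}{(2\pi j)^{d/2}|\Sigma|^{1/2}}\exp\Big(-\frac{\|x-j\mu\|_\Sigma^2}{2j}\Big).$$

The sample is the $d\times m$ matrix $X=(x_1,\dots,x_m)$, and $m\ge d+1$ throughout. Introduce counts $n\in\mathbb N^m$, where $\mathbb N=\{1,2,\dots\}$, and put $S=S(n)=\sum_i n_i$. The complete data likelihood is
$$p^m(1-p)^{S-m}|\Sigma|^{-m/2}\prod_{i=1}^m(2\pi n_i)^{-d/2}e^{-\rho_i/2},\qquad \rho_i=\frac{\|x_i-n_i\mu\|_\Sigma^2}{n_i}.\tag{1}$$
Its sum over $n$ is the likelihood.

### 2.1 One-sided samples

**Definition 1.** A sample is *one-sided* if there is a vector $u$ with $u^Tx_i>0$ for every $i$. It is in *general position* if any $d$ of its points are linearly independent.

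Any data set with one strictly positive variable is one-sided. A sample from the GSN itself is one-sided with probability at least $1-m\Phi(-\lambda)$, where $\Phi$ is the standard normal distribution function. This follows by taking $u=\Sigma^{-1}\mu$. One-sidedness is therefore usual when $\lambda$ is large, which is the regime of well separated modes. Below, "almost every" refers to Lebesgue measure on samples.

**Proposition 1.** *For a sample in general position, the likelihood of a single GSN distribution is unbounded if and only if the sample is one-sided.*

Thus an EM solution for positive data, such as survival times, is never a global maximum of the likelihood.

## 3 Priors and posterior distributions

### 3.1 Priors

We consider the conjugate priors
$$\pi_0(\theta)\propto p^{a-1}(1-p)^{b-1}\,|\Sigma|^{-(\nu_0+d+2)/2}\exp\Big\{-\frac\tau2\big(\operatorname{tr}\Sigma^{-1}+\lambda^2\big)\Big\},\qquad a,b>0.\tag{2}$$
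For $\tau>0$ and $\nu_0>d-1$, this is the proper prior of Redivo et al. with $\mu_0=0$, $k_0=\tau$ and $\Lambda_0=\tau I$. Their default has $a=b=1$.

The *noninformative prior* is the case $\tau=0$, $\nu_0=-1$. It gives $(\mu,\Sigma)$ the density $|\Sigma|^{-(d+1)/2}$, the standard limit of the conjugate family (Gelman et al., 2014). We write $\pi$ for the posterior of $(n,\theta)$, and for its marginals and conditionals.

### 3.2 Existence of the posterior

**Theorem 1.** *Under the noninformative prior, the following hold.*

*(i) For almost every one-sided sample, the posterior is proper if and only if*
$$m>\frac{d(d+a)}{1+a}.\tag{3}$$

*(ii) For every sample in general position that is not one-sided, the posterior is proper.*

*(iii) For every one-sided sample with rational coordinates, the posterior is improper, whatever the value of $m$.*

With a uniform prior on $p$, condition (3) is $m>d(d+1)/2$. In dimension 20 it requires 211 observations, where the normal model requires 21. Part (iii) shows that the exceptional null set contains rounded data. Fernández and Steel (1999) raised a similar concern for Student-$t$ models.

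### 3.3 GSN mixtures

Empty components prevent the direct use of improper priors in a mixture. A known remedy is to allow only allocations with at least $l_0$ observations in each component (Diebolt and Robert, 1994; Wasserman, 2000). For normal components, $l_0=d+1$ is enough.

**Corollary 1.** *Consider a mixture of $k\ge2$ GSN distributions, with Dirichlet weights and independent noninformative priors. Restrict the allocations to have at least $l_0\ge d+1$ observations per component, where $m\ge kl_0$. Suppose every set of $m-l_0$ observations has a joint density. Then the posterior is almost surely proper if $l_0>d(d+a)/(1+a)$, and almost surely improper otherwise.*

Centring a sample that has a joint density preserves this hypothesis. So although centring removes one-sidedness for a single component, it does not lower the threshold for a mixture.

## 4 Convergence of the sampling algorithm

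This section concerns a single GSN component.

**Definition 2.** An *augmentation sampler* is a Markov chain on $(n,\theta)$ in which each iteration consists of a fixed finite number of moves. Each move preserves $\pi$, and is either a move that leaves $\theta$ unchanged or a move that leaves $n$ unchanged. The *Gibbs sampler* draws $n$ from $\pi(n\mid\theta)$ and then $\theta$ from $\pi(\theta\mid n)$.

The definition includes the one-component sampler of Redivo et al., with any Metropolis–Hastings proposal for the counts.

We start from any fixed $n^\circ$, for example $(1,\dots,1)$, with $\theta$ drawn from $\pi(\theta\mid n^\circ)$. Let $D_t$ be the total variation distance from $\pi$ after $t$ iterations.

### 4.1 The noninformative prior

Define
$$\alpha=\frac{(1+a)m-d(d+a)}{d(m-1)} .$$
Condition (3) says that $\alpha>0$. For every sample size, $\alpha\le(1+a)/d$.

**Theorem 2.** *Assume the noninformative prior and (3). For almost every one-sided sample, every augmentation sampler satisfies*
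$$D_t\ge t^{-\alpha-o(1)}\qquad(t\to\infty).$$
*If it is started in stationarity instead, the average of its first $t$ draws of $p$ estimates the posterior mean of $p$ with mean squared error at least $t^{-\alpha-o(1)}$.*

**Theorem 3.** *Assume the noninformative prior and (3). For almost every one-sided sample, the Gibbs sampler satisfies $D_t=t^{-\alpha+o(1)}$.*

For $a=1$ and $d\ge2$ we have $\alpha<1$. The usual Monte Carlo mean squared error of order $1/t$ is then unattainable by any augmentation sampler. In dimension five, the largest in the applications of Redivo et al., $\alpha$ is below $0.4$ for every $m$.

The exponent arises as follows. Put
$$\omega=\frac d{m-d},\qquad h=(m-1)\omega,\qquad\beta=d+1+a .\tag{4}$$
Among count vectors of size $Q$, the best lie at distance about $Q^{-\omega}$ from the row space of $X$. Such a vector has posterior mass about $Q^{h-\beta}$ and holds the sampler for about $Q^h$ iterations. Setting $t=Q^h$ gives $\alpha=(\beta-h)/h$. The work in Theorem 3 is to show that no set of states forms a worse bottleneck.

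### 4.2 Diffuse proper priors

The same states remain bottlenecks under a proper but diffuse prior. The *conductance* of a sampler is the infimum, over sets of posterior probability in $(0,1/2]$, of the conditional probability that the stationary chain leaves the set in one iteration.

**Theorem 4.** *Fix $\nu_0>d-1$ in (2), and a bound on the number of moves per iteration. For almost every one-sided sample, the conductance of every augmentation sampler is at most*
$$\tau^{\,d(m+\nu_0)/(3m-d)-o(1)}\qquad(\tau\to0).$$
*The same bound holds for the spectral gap of the chain of counts in the Gibbs sampler.*

The exponent exceeds $d/3$ for every $m$.

## 5 Summary and discussion

For almost every one-sided sample, passing to the noninformative prior raises the required sample size to order $d^2$, and makes the convergence of data augmentation polynomial. No choice of proposal for the counts improves on the exponent of the Gibbs sampler.

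The results have several limits. They are asymptotic with the sample fixed, and the constants in the error bounds may be very small when $m$ is much larger than $d$. They do not show that the sampler of Redivo et al. is slow at its default hyperparameters or on their data sets. For mixtures we have proved only the propriety threshold, and we do not claim that Theorem 4 is sharp. Samplers that sum out the counts, or move them jointly with $\theta$, fall outside Definition 2 and may converge faster.

## Appendix: Proofs

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for bounds in both directions. Constants may depend on the sample, $a$, $b$, $\nu_0$, $n^\circ$, the number of moves and auxiliary exponents such as $\varepsilon$. They do not depend on $n$, $\theta$, $Q$, $t$, $\tau\in[0,1]$, or the scale $z$ and test function $\varphi$ used below.

Let $V=\{X^Tu:u\in\mathbb R^d\}$, and let $\delta(y)$ be the Euclidean distance from $y\in\mathbb R^m$ to $V$.

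### A.1 Conditional and marginal distributions

Let $J(n,\theta)$ be the product of (1) and (2), and let $T(n)=\int J(n,\theta)\,d\theta$. Put
$$\nu=m+\nu_0,\quad s=\sum_ix_i,\quad A_n=\sum_i\frac{x_ix_i^T}{n_i},\quad \mu_n=\frac s{S+\tau},\quad R_n=\tau I+A_n-\frac{ss^T}{S+\tau}.$$
Completing the square gives
$$\sum_i\rho_i+\tau\lambda^2+\tau\operatorname{tr}\Sigma^{-1}=\operatorname{tr}(R_n\Sigma^{-1})+(S+\tau)\|\mu-\mu_n\|_\Sigma^2=:Y.\tag{5}$$
Suppose $R_n$ is nonsingular. Given $n$, the variable $p\sim\mathrm{Beta}(m+a,S-m+b)$ is independent of $(\mu,\Sigma)$, and
$$\Sigma^{-1}\sim\mathrm{Wishart}(\nu,R_n^{-1}),\qquad \mu\mid\Sigma\sim N\big(\mu_n,\Sigma/(S+\tau)\big).$$

In any orthonormal basis, the diagonal entries of $R_n^{1/2}\Sigma^{-1}R_n^{1/2}$ are independent $\chi^2_\nu$ variables. Choose the first basis vector along $R_n^{-1/2}\mu_n$, or arbitrarily if $\mu_n=0$. Then
$$Y=\xi+\xi',\qquad\|\mu_n\|_\Sigma^2=\xi\,\mu_n^TR_n^{-1}\mu_n,\tag{6}$$
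where $\xi\sim\chi^2_\nu$ and $\xi'\sim\chi^2_{(d-1)\nu+d}$ are independent.

For the rest of this subsection, take the noninformative prior. Integration gives
$$T(n)=\text{const}\cdot \mathrm B(m+a,S-m+b)\,S^{-d/2}\,|R_n|^{-(m-1)/2}\prod_in_i^{-d/2},\tag{7}$$
with $T(n)=\infty$ if $R_n$ is singular.

Assume general position, and define a weighted distance $\delta_*=\delta_*(n)$ by
$$\delta_*^2=S\min_u\sum_i\frac{(n_i-u^Tx_i)^2}{n_i}=S\,(S-s^TA_n^{-1}s).$$
Write $n_{(1)}\le\dots\le n_{(m)}$ for the ordered counts. Then $\delta\le\delta_*\le\delta\sqrt{S/n_{(1)}}$ and $\delta_*\le S$. The rank-one update formulae give
$$|R_n|=|A_n|\,\frac{\delta_*^2}{S^2},\qquad \mu_n^TR_n^{-1}\mu_n=\frac S{\delta_*^2}-\frac1S\quad(\text{if }\delta_*>0).\tag{8}$$
Finally, put
$$W(n)=\prod_{i\le d<j<m}\Big(\frac{n_{(i)}}{n_{(j)}}\Big)^{1/2}\le1,\qquad r(n)=\prod_{i=1}^m\frac{n_i}S\le1 .$$

**Lemma 1.** *For a sample in general position and the noninformative prior,*
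$$T(n)\asymp S^{-\beta}\,W(n)\,\delta_*^{-(m-1)} .$$
*In particular $T(n)\lesssim S^{-\beta}\delta(n)^{-(m-1)}$, and the reverse bound holds when $n_{(1)}\gtrsim S$.*

*Proof.* The beta function in (7) is of order $S^{-m-a}$. By the Cauchy–Binet formula and general position, $|A_n|\asymp(n_{(1)}\cdots n_{(d)})^{-1}$. Also
$$(n_{(1)}\cdots n_{(d)})^{(m-1)/2}\prod_in_i^{-d/2}=W(n)\,n_{(m)}^{-d/2}\asymp W(n)S^{-d/2}.$$
Substitute these and (8) into (7). ∎

### A.2 Integer vectors near the row space

For a one-sided sample, fix $v\in V$ with all $v_i\ge2$, and let $C_0=1+\max_iv_i$. Call $n$ *balanced at scale $Q$* if $Q\le n_i\le C_0Q$ for all $i$.

**Lemma 2.** *For almost every sample and every $\varepsilon>0$:*

*(i) $\delta(n)\gtrsim\|n\|^{-\omega-\varepsilon}$ for all $n\in\mathbb Z^m\setminus\{0\}$.*

*(ii) $\sum_{n\in\mathbb N^m,\ S\le Q}\ \delta(n)^{-(m-1)}/r(n)\lesssim Q^{h+\varepsilon}$.*

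*(iii) If the sample is one-sided, then for every large $Q$ there is an $n$ balanced at scale $Q$ with $\delta(n)\le Q^{-\omega+\varepsilon}$. Along some unbounded sequence of scales $Q$, there is a balanced $n$ with $\delta(n)\lesssim Q^{-\omega}$.*

*Proof.* We may give $X$ independent standard normal entries. Then $V$ is a uniformly random subspace, and $\delta(n)^2/\|n\|^2\sim\mathrm{Beta}((m-d)/2,d/2)$. Hence, with a deterministic constant,
$$\Pr\{\delta(n)\le y\}\lesssim(y/\|n\|)^{m-d}\qquad(y>0).\tag{9}$$

(i) Since $(1+\omega)(m-d)=m$, the probabilities (9) with $y=\|n\|^{-\omega-\varepsilon}$ are summable over $n$. Apply the Borel–Cantelli lemma, noting that almost surely no $\delta(n)$ vanishes.

(ii) Let $Z_Q$ be the part of the sum with $Q/2<S\le Q$. Take $0<q<(m-d)/(m-1)$, so that $q<1$. By (9), $E\,\delta(n)^{-q(m-1)}\lesssim S^{-q(m-1)}$. Subadditivity of $y\mapsto y^q$ gives
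$$EZ_Q^q\lesssim Q^{-q(m-1)}\Big(\sum_{j\le Q}(Q/j)^q\Big)^m\lesssim Q^{m-q(m-1)}.$$
By Markov's inequality and Borel–Cantelli, almost surely $Z_Q\lesssim Q^{m/q-(m-1)+\varepsilon/2}$ along powers of two. As $q$ increases to $(m-d)/(m-1)$, the exponent $m/q-(m-1)$ tends to $h$. Sum over the dyadic ranges.

(iii) For $Q\ge2$, the symmetric convex body
$$K_Q=\{y:\|y\|\le Q,\ \delta(y)\le Q^{-\omega}\}$$
has volume of order $Q^{d-\omega(m-d)}=1$. Let $\ell_j$ be the least $\ell$ such that $\ell K_Q$ contains $j$ linearly independent integer vectors. Minkowski's second theorem states that $\ell_1\cdots\ell_m\operatorname{vol}(K_Q)\le2^m$. Thus $\ell_m\lesssim\ell_1^{-(m-1)}$.

Let $L\ge m\ell_m$. Rounding coefficients in a basis of $\mathbb R^m$ made of integer vectors from $\ell_mK_Q$ shows that every translate of $LK_Q$ contains an integer point. Such a point in $LQv+LK_Q$ is balanced at scale $LQ$ and has $\delta(n)\le LQ^{-\omega}$.

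Applied to a nonzero integer vector in $\ell_1K_Q$, part (i) gives $(\ell_1Q)^{-\omega-\varepsilon}\lesssim\ell_1Q^{-\omega}$. Hence $\ell_1\gtrsim Q^{-\varepsilon}$ for every $\varepsilon>0$. We may therefore take $L=Q^{\varepsilon'}$, for any fixed $\varepsilon'>0$ and all large real $Q$. Choosing $\varepsilon'$ small proves the first assertion.

For the second, (9) gives
$$\Pr\{\ell_1\le\eta\}\lesssim\sum_{0<\|n\|\le\eta Q}\big(\eta Q^{-\omega}/\|n\|\big)^{m-d}\lesssim\eta^m$$
uniformly in $Q$. By Fatou's lemma, the probability that $\ell_1\le\eta$ for all large integers $Q$ is $O(\eta^m)$. So $\limsup_Q\ell_1>0$ almost surely, and $L$ can be held constant along an unbounded sequence. ∎

### A.3 Proofs of Proposition 1, Theorem 1 and Corollary 1

Suppose a sample in general position is not one-sided. Then
$$V\cap[0,\infty)^m=\{0\}.\tag{10}$$
Indeed, suppose $u\ne0$ and all $u^Tx_i\ge0$. At most $d-1$ of these numbers vanish, and the corresponding $x_i$ are linearly independent. A small change in $u$ would make all of them positive.

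*Proof of Proposition 1.* Let the sample be one-sided. By Dirichlet's simultaneous approximation theorem, there are integers $Q\to\infty$ and $n\in\mathbb N^m$ with $\|n-Qv\|\to0$. For these $n$ we have $|A_n|\asymp Q^{-d}$ and $\delta_*\asymp\delta\to0$. By (8), with $\tau=0$, the supremum of (1) over $\theta$ is of order
$$S^{-m}|R_n|^{-m/2}\prod_in_i^{-d/2}\asymp\delta(n)^{-m},$$
and is infinite if $\delta(n)=0$. The likelihood is at least (1), so it is unbounded.

Now suppose the sample is not one-sided. By (10) and Stiemke's theorem of the alternative, $V^\perp$ contains a strictly positive vector. So $\sum_iy_ix_i=0$ for some numbers $y_i\in[\eta,1]$, with $\eta>0$.

Put $\kappa^2=\lambda^2+2p$, $G=\kappa\Sigma^{-1/2}$, $z_i=Gx_i$ and $w=\Sigma^{-1/2}\mu/\kappa$, so that $\|w\|\le1$. Using $(1-p)^{j-1}\le e^{1-pj}$ and writing $t_j=j\kappa^2$, we get
$$f(x_i\mid\theta)\lesssim p\,|G|\,e^{z_i^Tw}\sum_jt_j^{-d/2}\exp\Big(-\frac{\|z_i\|^2}{2t_j}-\frac{t_j}2\Big).$$
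Apply $\|z_i\|^2/(2t_j)+t_j/2\ge\|z_i\|$ to a fraction $1-\eta$ of the exponent. For the remaining fraction, use $t^{-d/2}e^{-\eta\|z_i\|^2/(2t)}\lesssim\|z_i\|^{-d}$ and $p\sum_je^{-\eta t_j/2}\le1/\eta$. This gives
$$f(x_i\mid\theta)\lesssim|G|\,\|z_i\|^{-d}\exp\{z_i^Tw-(1-\eta)\|z_i\|\}.$$

The exponentials have product at most one, because $\sum_iz_i=\sum_i(1-y_i)z_i$. Hadamard's inequality gives $|G|\lesssim\prod_{i\in I}\|z_i\|$ for each set $I$ of $d$ indices. Multiplying over the $m$ cyclically consecutive sets gives $|G|^m\lesssim\prod_i\|z_i\|^d$. Hence the likelihood is bounded. ∎

*Proof of Theorem 1.* The posterior is proper exactly when $\sum_nT(n)<\infty$.

(i) Condition (3) is equivalent to $\beta>h$. If it holds, Lemmas 1 and 2(ii), summed over dyadic ranges, show that each $T(n)$ is finite and that
$$\sum_{S(n)>Q}T(n)\lesssim Q^{h-\beta+\varepsilon}\qquad(0<\varepsilon<\beta-h).\tag{11}$$
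If $\beta\le h$, Lemma 1 and the second assertion of Lemma 2(iii) give infinitely many $n$ with $T(n)\gtrsim Q^{h-\beta}\ge1$.

(ii) By (10) and compactness, $\delta(n)\gtrsim S$. So $T(n)\lesssim S^{-\beta-m+1}$, which is summable over $\mathbb N^m$ because $\beta>1$.

(iii) Choose a rational $u$ with all $u^Tx_i>0$, and rescale it so that $n=X^Tu$ is an integer vector. Then $u^TR_nu=0$, so $T(n)=\infty$. ∎

*Proof of Corollary 1.* The normalising constant is a finite sum over admissible allocations. Each term is a positive weight times the product of the one-component normalising constants of the clusters. Every cluster has at most $m-l_0$ points. So almost surely every cluster is in general position and avoids the null set of Theorem 1(i).

If $l_0>d(d+a)/(1+a)$, all factors are finite by Theorem 1(i) and (ii). Otherwise, take a hyperplane through the origin that contains no observation. One side contains at least $m/2\ge l_0$ observations. Some admissible allocation has exactly $l_0$ of these as a cluster, and its term is infinite. ∎

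### A.4 Proofs of Theorems 2 and 4

Define the escape probability
$$e(n)=\int\{1-\pi(n\mid\theta)\}\,\pi(d\theta\mid n).$$

**Lemma 3.** *Take a one-sided sample in general position, and either the noninformative prior or a proper prior (2) with $\tau\le1$. Let $n$ be balanced at a large scale $Q$, with $0<\delta(n)\le1$. Put $\gamma^2=\delta(n)^2+\tau Q^3$. Then for every fixed $N$,*
$$e(n)\lesssim(\gamma\log Q)^\nu+Q^{-N}.$$

*Proof.* Let $X^Tu$ be the point of $V$ nearest to $n$. Then $\|u\|\lesssim Q$ and $u^T\mu_n\ge1/2$. Taking $y=1$ in the minimum below gives
$$u^TR_nu=\tau\|u\|^2+\min_y\Big\{\sum_i\frac{(u^Tx_i-n_iy)^2}{n_i}+\tau y^2\Big\}\lesssim\frac{\gamma^2}Q .$$
By Cauchy–Schwarz, $\mu_n^TR_n^{-1}\mu_n\ge(u^T\mu_n)^2/(u^TR_nu)\gtrsim Q/\gamma^2$.

Put $H=\log Q$, and consider the three conditions
$$p\le\tfrac12,\qquad Y\le H^2,\qquad\|\mu_n\|_\Sigma\ge5H\sqrt{C_0Q}.$$
Under $\pi(\theta\mid n)$, the first two fail with probability $O(Q^{-N})$, by the beta and chi-squared tails. By (6), the third fails with probability $O((\gamma H)^\nu)$.

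Suppose all three hold. By (5), $\rho_i\le H^2$ and $\|\mu-\mu_n\|_\Sigma\le H$, so $\lambda\ge4H\sqrt{C_0Q}$. Take $j\in\mathbb N$ with $l=|j-n_i|\ge1$. Then
$$\|x_i-j\mu\|_\Sigma\ge l\lambda-H\sqrt{n_i}\ge l\lambda/2,\qquad j\le2lC_0Q,$$
and so $\|x_i-j\mu\|_\Sigma^2/(2j)\ge lH^2$.

Given $\theta$, the odds that the $i$th count equals $j$ rather than $n_i$ are therefore at most
$$2^l(C_0Q)^{d/2}\exp(H^2/2-lH^2).$$
Summing over $i$ and $j$ gives $1-\pi(n\mid\theta)\lesssim Q^{d/2}e^{-H^2/2}\lesssim Q^{-N}$. ∎

Now consider one move of an augmentation sampler in stationarity. A move that fixes the counts cannot enter or leave the value $n$. For a move that fixes $\theta$, the counts before and after both have conditional law $\pi(\cdot\mid\theta)$. So the probability of entering $n$, and also that of leaving it, is at most
$$\int\min\{\pi(n\mid\theta),\,1-\pi(n\mid\theta)\}\,\pi(d\theta)\le2\pi(n)e(n).\tag{12}$$

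*Proof of Theorem 2.* Fix a small $\varepsilon>0$. Put $h'=(m-1)(\omega-\varepsilon)$ and $Q=t^{1/(h'-\varepsilon)}$. Choose $n$ by the first assertion of Lemma 2(iii). Since $\nu=m-1$, Lemmas 1 and 3 give
$$\pi(n)\gtrsim Q^{h'-\beta}=t^{-(\beta-h')/(h'-\varepsilon)},\qquad t\,e(n)\to0 .\tag{13}$$

The initial law has density at most $1/\pi(n^\circ)$ with respect to $\pi$. The same bound holds for the law of the trajectory with respect to that of the stationary chain. For large $t$ we have $n\ne n^\circ$. By (12), the probability of being at $n$ after $t$ iterations is $O(t\,\pi(n)e(n))=o(\pi(n))$. Hence $D_t\ge\pi(n)/2$ for large $t$.

For the stationary chain, let $\mathcal A$ be the event that the counts equal $n$ throughout the first $t$ iterations. Let $\bar p_t$ be the average of the draws of $p$. By (12), $\Pr(\mathcal A)\ge\pi(n)/2$ for large $t$. Also
$$E(\bar p_t1_{\mathcal A})\le\pi(n)E_\pi(p\mid n)\lesssim\pi(n)/Q .$$
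Thus $E(\bar p_t\mid\mathcal A)\to0$, while $E_\pi p>0$ is fixed. By Jensen's inequality,
$$E(\bar p_t-E_\pi p)^2\ge\Pr(\mathcal A)\{E(\bar p_t\mid\mathcal A)-E_\pi p\}^2\gtrsim\pi(n).$$

As $\varepsilon\to0$, the exponent in (13) tends to $-(\beta-h)/h=-\alpha$. This proves both claims. ∎

*Proof of Theorem 4.* Put $Q=\tau^{-1/(3+2\omega)}$, so that $\tau Q^3=Q^{-2\omega}$. Apply Lemma 2(iii) at the scales $Q$ and $Q/(2C_0)$. The two vectors obtained are distinct, so one of them, $n$, has $\pi(n)\le1/2$. By Lemma 3, $e(n)\le Q^{-\nu\omega+o(1)}$.

By (12), the conductance is $O(e(n))$. In the Gibbs sampler, $e(n)$ is exactly the probability of leaving $n$. Testing with the indicator of $n$ therefore bounds the spectral gap by $2e(n)$. Finally, $\nu\omega/(3+2\omega)=d(m+\nu_0)/(3m-d)$. ∎

### A.5 Proof of Theorem 3

By Theorem 2, only the upper bound remains. Fix a sample in general position that satisfies Lemma 2.

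In the Gibbs sampler, the counts form a reversible chain with kernel
$$P(n,n')=\int\pi(n'\mid\theta)\,\pi(d\theta\mid n).$$
Its spectrum lies in $[0,1]$. After each iteration, $\theta$ has its correct conditional law given $n$. So $D_t$ is also the total variation distance for this chain.

For a bounded function $\varphi$ on $\mathbb N^m$, put $g(\theta)=E_\pi\{\varphi(n)\mid\theta\}$. The Dirichlet form is
$$\mathcal E=\mathcal E(\varphi)=\langle\varphi,(I-P)\varphi\rangle_\pi=\frac{\sum_n\int J(n,\theta)\{\varphi(n)-g(\theta)\}^2d\theta}{\sum_nT(n)}.\tag{14}$$

**Step 1: a local inequality.** For $\delta_*(n)\le z\le S$, define
$$B(n,z)=\{n'\in\mathbb N^m:\ n_i\le n_i'\le(1+2z/S)\,n_i\text{ for all }i\},$$
$$\Theta(n,z)=\{\theta:\ p\le1/S,\ Y\le2,\ \|\mu_n\|_\Sigma\le\sqrt S/z\}.$$
Let $F(n,z)$ be the mean of $g$ under $\pi(\theta\mid n)$ conditioned on $\Theta(n,z)$. We claim that
$$S^{-\beta}W(n)\,z^{-(m-1)}\sum_{n'\in B(n,z)}\{\varphi(n')-F(n,z)\}^2\lesssim\mathcal E .\tag{15}$$

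By (6) and (8), the set $\Theta(n,z)$ contains the event
$$p\le1/S,\qquad\xi\le(\delta_*/z)^2,\qquad\xi'\le1 .$$
These three conditions are independent given $n$. The first has probability bounded below, because $Sp$ converges in law to a gamma variable as $S\to\infty$. Hence
$$\pi\{\Theta(n,z)\mid n\}\gtrsim(\delta_*/z)^{m-1}.\tag{16}$$

On $\Theta(n,z)$, identity (5) gives $\rho_i\le2$ and $\lambda\le\sqrt S/z+\sqrt{2/S}\lesssim\sqrt S/z$. For $n'\in B(n,z)$ it follows that
$$\frac{\|x_i-n_i'\mu\|_\Sigma}{\sqrt{n_i'}}\le\sqrt{\rho_i}+\frac{2z\sqrt{n_i}}S\,\lambda\lesssim1 .$$
Also $n_i'\le3n_i$, and $(1-p)^{S(n')-S}\ge(1-1/S)^{2S}\ge1/16$. Thus $J(n',\theta)\gtrsim J(n,\theta)$ on $B(n,z)\times\Theta(n,z)$.

Restrict (14) to this product set and apply Jensen's inequality. This gives
$$\mathcal E\gtrsim T(n)\,\pi\{\Theta(n,z)\mid n\}\sum_{n'\in B(n,z)}\{\varphi(n')-F(n,z)\}^2 .$$
Lemma 1 and (16) now prove (15).

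At $z=\delta_*$, the probability in (16) is bounded below. Applying Jensen's inequality separately to each term of (14) therefore gives
$$\sum_nT(n)\{\varphi(n)-F(n,\delta_*(n))\}^2\lesssim\mathcal E .\tag{17}$$

**Step 2: enlarging the box.** Put $M(n)=S^{-\beta}W(n)r(n)$. The number of points in a box satisfies
$$\#B(n,z)\ge\prod_i\max(1,zn_i/S)\ge r(n)\max(1,z)^m\ge r(n)z^{m-1}.$$
Let $z\le z'\le\min(2z,S)$. Apply (15) at both $z$ and $z'$, keeping only the points of $B(n,z)$. The triangle inequality gives
$$\{F(n,z)-F(n,z')\}^2\lesssim\mathcal E/M(n).\tag{18}$$
Suppose $S\le Q$. By Lemma 2(i), $O(\log Q)$ such steps lead from $z=\delta_*$ to $z=S$. Write $F(n)=F(n,S(n))$.

**Step 3: moving to $\mathbf 1=(1,\dots,1)$.** Suppose $n\le\tilde n\le2n$ coordinatewise. Then $S(\tilde n)\asymp S$ and $W(\tilde n)\asymp W(n)$. The boxes $B(n,S)$ and $B(\tilde n,S(\tilde n))$ both contain $\{n':2n\le n'\le3n\}$. This set has at least $\prod_in_i=S^mr(n)$ points. By (15),
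$$\{F(n)-F(\tilde n)\}^2\lesssim\mathcal E/M(n).\tag{19}$$

Join $n$ to $\mathbf 1$ by a path in two stages. First raise the small coordinates, passing through the vectors with entries
$$\max\{n_i,\min(2^l,n_{(m)})\},\qquad l=0,1,\dots,$$
until $n_{(m)}\mathbf 1$ is reached. Along this stage, $S$ grows by a factor of at most $m$, while $W$ and the product of the coordinates do not decrease. So $M\gtrsim M(n)$ throughout.

Then repeatedly replace $c\mathbf 1$ by $\lceil c/2\rceil\mathbf 1$. Along this stage, $W=1$, $r=m^{-m}$ and the coordinate sum is at most $mS(n)$. Again $M\gtrsim M(n)$.

The path has $O(\log Q)$ steps, and (19) applies to each of them. Together with (18), this gives
$$\{F(n,\delta_*(n))-F(\mathbf 1)\}^2\lesssim(\log Q)^2\,\mathcal E/M(n)\qquad(S(n)\le Q).\tag{20}$$

**Step 4: a weak Poincaré inequality.** By Lemma 1, $T(n)/M(n)\lesssim\delta(n)^{-(m-1)}/r(n)$. Multiply (20) by $T(n)$, sum using Lemma 2(ii), and combine with (17). For every $\varepsilon>0$ this gives
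$$\sum_{S(n)\le Q}\pi(n)\{\varphi(n)-F(\mathbf 1)\}^2\lesssim Q^{h+\varepsilon}\mathcal E .$$
If $0\le\varphi\le1$, then $0\le F(\mathbf 1)\le1$, and (11) bounds the remaining terms. Hence, for small $\varepsilon$ and all $Q\ge2$,
$$\operatorname{Var}_\pi\varphi\le A\,\mathcal E(\varphi)+\eta,\qquad A=CQ^{h+\varepsilon}\ge1,\quad\eta=CQ^{h-\beta+\varepsilon}.\tag{21}$$

**Step 5: the rate.** Let $v_t=\operatorname{Var}_\pi(P^t\varphi)$, where $0\le\varphi\le1$. Since the spectrum of $P$ lies in $[0,1]$,
$$v_t-v_{t+1}=\langle P^t\varphi,(I-P^2)P^t\varphi\rangle_\pi\ge\mathcal E(P^t\varphi).$$
By (21), $v_{t+1}-\eta\le(1-1/A)(v_t-\eta)$, and so $v_t\le\eta+e^{-t/A}$. Take $Q=t^{1/(h+2\varepsilon)}$. Since $\varepsilon$ is arbitrary, $v_t\le t^{-\alpha+o(1)}$ uniformly in $\varphi$.

Finally, let $\psi$ be the indicator of $n^\circ$, and let $t'=\lfloor t/2\rfloor$. Reversibility and Cauchy–Schwarz give
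$$\pi(n^\circ)\,|P^t\varphi(n^\circ)-E_\pi\varphi|=\big|\operatorname{Cov}_\pi(P^{t'}\psi,\,P^{t-t'}\varphi)\big|\le t^{-\alpha+o(1)}.$$
Taking the supremum over $0\le\varphi\le1$ yields $D_t\le t^{-\alpha+o(1)}$. ∎

## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 50:3592–3618.

Awadelkarim, E., Bolin, D., Jin, X., Simas, A. B., and Wallin, J. (2026). Geometric ergodicity of Gibbs samplers for linear latent models with GIG variance mixtures. arXiv:2602.07944.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1:36–61.

Diebolt, J. and Robert, C. P. (1994). Estimation of finite mixture distributions through Bayesian sampling. *J. R. Stat. Soc. B*, 56:363–375.

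Fernández, C. and Steel, M. F. J. (1999). Multivariate Student-t regression models: pitfalls and inference. *Biometrika*, 86:153–167.

Gelman, A., Carlin, J. B., Stern, H. S., Dunson, D. B., Vehtari, A., and Rubin, D. B. (2014). *Bayesian Data Analysis*, 3rd edition. Chapman & Hall.

Hamura, Y. (2024). A short note on the efficiency of Markov chains for Bayesian linear regression models with heavy-tailed errors. arXiv:2410.17070.

Hobert, J. P., Jung, Y. J., Khare, K., and Qin, Q. (2018). Convergence analysis of MCMC algorithms for Bayesian multivariate linear regression with non-Gaussian errors. *Scand. J. Stat.*, 45:513–533.

Jarner, S. F. and Roberts, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scand. J. Stat.*, 34:781–815.

Kendall, D. G. (1974). Hunting quanta. *Phil. Trans. R. Soc. Lond. A*, 276:231–266.

Kundu, D. (2014). Geometric skew normal distribution. *Sankhya B*, 76:167–189.

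Kundu, D. (2017). Multivariate geometric skew-normal distribution. *Statistics*, 51:1377–1397.

Redivo, E., Nguyen, H., and Gupta, M. (2020). Bayesian clustering of skewed and multimodal data using geometric skewed normal distributions. *Comput. Stat. Data Anal.*, 152:107040.

Roberts, G. O. and Tweedie, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, 83:95–110.

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 185:564–603.

Roy, V. and Hobert, J. P. (2010). On Monte Carlo methods for Bayesian multivariate regression models with heavy-tailed errors. *J. Multivariate Anal.*, 101:1190–1202.

Srinivasan, N. (2023). Comparison of Azzalini and geometric skew normal distributions under Bayesian paradigm. arXiv:2301.01750.

Wasserman, L. (2000). Asymptotic inference for mixture models using data-dependent priors. *J. R. Stat. Soc. B*, 62:159–180.
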